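\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Data Sharing with a Generative AI Competitor:\\ A Short Proof of the Equilibrium Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content firm that shares data with a GenAI platform strengthens a rival, but it also weakens the rival's incentive to buy data elsewhere. Taitler, Madmon, Tennenholtz and Ben-Porat model this trade-off as a Stackelberg game and derive its subgame perfect equilibrium by going through eight parameter regimes. We replace that analysis with two payoff comparisons. The key observation is that one of the two candidate sharing levels is the firm's maxmin action, so it can serve as a deviation whether or not it induces the reply for which it was designed. The proof uses no limits, derivatives or auxiliary lemmas. It covers every overlap parameter in $(0,1]$ and does not need the original regularity condition. It also determines all the ties: the equilibrium is unique if both players break ties toward less data, and without this convention for the firm, uniqueness can fail only in two explicit knife-edge situations.
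\end{abstract}

\section{Introduction}

Generative AI (GenAI) platforms compete for users with the very firms whose content they learn from. A firm can keep its archive to itself, but the platform can then pay experts to produce a substitute. The firm may therefore prefer to hand over part of its data, and may even pay for the chance to do so.

Taitler, Madmon, Tennenholtz and Ben-Porat \cite{source} capture this situation in their \emph{data-sharing game}. The firm first chooses how much to share at a given price, and the platform then chooses how much expert data to buy. Their main theorem says that, under a regularity condition, only two sharing levels matter. One is just large enough to keep the platform away from the experts. The other is the best level against a platform that buys all it can.

The difficulty in proving this is that the firm's payoff jumps where the platform changes its reply. Below the jump, the firm maximizes a quadratic over a half-open interval, on which a maximum need not exist. The proof in \cite[Appendix B]{source} handles this with an action at vanishing distance from the jump. It then treats eight parameter regimes, one of them through an auxiliary lemma, and reads the theorem off a table of eleven clauses. The shorter outline for regular instances in \cite[Section 3]{source} also optimizes on each side of the jump, with a separate argument for each position of the quadratic's peak. Is it necessary to solve the problem below the jump at all?

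\paragraph{Our Contribution}
We show that it is not. Below the jump, the platform's reply is the worst possible one for the firm. Every action there is therefore matched or beaten by the firm's \emph{maxmin} action, on whichever side of the jump that action lies. From the jump onward the payoff is linear. These two facts give the characterization.

\begin{theorem}[informal version of Theorem \ref{thm:main}]
Suppose that the data price is at most the firm's marginal reward from traffic, and that both players break ties toward less data. Then the game has exactly one subgame perfect equilibrium, in which one of the following happens:
\begin{itemize}[noitemsep, leftmargin=*]
\item The firm shares the least amount after which GenAI buys nothing from the experts.
\item The firm plays its maxmin action, and GenAI buys all the expert data it can.
\end{itemize}
\end{theorem}

The formal statement says which of the two occurs. It contains Theorem 2 of \cite{source}, as well as its extensions to general overlap and to irregular instances in Appendix B of that paper. One point about the original statement needs care. It asserts uniqueness, but the model specifies a tie-breaking rule only for GenAI, and Example \ref{ex:ties} shows that the firm can be indifferent too. We list all such ties, and in each of them the formula of \cite{source} selects the equilibrium with the least sharing. Two further results follow in a few lines.

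\begin{itemize}[noitemsep, leftmargin=*]
\item \textbf{Costly Data Sharing (Proposition \ref{prop:costly}).} Under the conditions in which \cite{source} finds that the firm pays to share, it does so in every equilibrium, even at a tie.
\item \textbf{The Boundary Price (Proposition \ref{prop:price}).} For regular instances in which GenAI's indifference threshold is below one, we obtain the price that separates the two forms of equilibrium.
\end{itemize}

\paragraph{Related Work}
This note belongs to the literature on data sharing between competitors. Gradwohl and Tennenholtz \cite{gt} study the sale of consumer data to a rival, and Tsoy and Konstantinov \cite{tk} study collaborative learning among competing firms. Bhargava et al.\ \cite{bdrs} show that shared data can substitute for a rival's own investment. Recent work on GenAI considers revenue sharing with creators \cite{kb} and intellectual property rights \cite{achim}. These papers analyze different games.

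The closest work is \cite{source}, and we know of no proof of its theorem elsewhere. The model, the two candidate actions and the equilibrium formula all come from there. So do two steps that we retain, namely GenAI's best reply and the linearity of the firm's payoff from the jump onward. The choice between deterring and accommodating a follower is classical \cite{dixit}, and optimizing separately for each reply of the follower is the standard method for commitment problems \cite{cs}. The fact that a leader can secure its maxmin payoff is folklore; see \cite{vsz,lm} for finer comparisons of commitment payoffs with other benchmarks. Our contribution is to notice that here this fact makes the optimization below the jump unnecessary. Our proofs do not rely on any cited result.

\section{Model}

\paragraph{Overview}
We recall the game of \cite{source}, in the general form given in its Appendix A. The leader is a content firm (\emph{Firm}) and the follower is a GenAI platform (\emph{GenAI}).

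\paragraph{Notations}
An instance consists of the players' marginal rewards from traffic $r^f,r^g>0$, a unit cost $c>0$ of expert data, a unit price $m\in\mathbb{R}$ of shared data, and an overlap parameter $\gamma\in(0,1]$. A negative price means that Firm pays GenAI.

\paragraph{Timing and Utilities}
Firm shares an amount $\alpha\in[0,1]$. Having seen $\alpha$, GenAI buys an amount $x\in[0,1-\alpha]$ from the experts. If $T(\alpha,x)$ is Firm's share of the users, then Firm and GenAI receive, respectively,
\[
U(\alpha,x)=T(\alpha,x)\,r^f+m\alpha,
\qquad
V(\alpha,x)=\bigl(1-T(\alpha,x)\bigr)r^g-cx-m\alpha .
\]

\paragraph{Solution Concept}
As in \cite{source}, strategies are pure and GenAI replies to $\alpha$ with $x^\star(\alpha)$, the smallest maximizer of $V(\alpha,\cdot)$. A \emph{subgame perfect equilibrium (SPE)} is a pair $(\alpha,x^\star)$ in which $\alpha$ maximizes
\[
u(\alpha)=U\bigl(\alpha,x^\star(\alpha)\bigr)
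\]
over $[0,1]$. We identify an SPE with its outcome $(\alpha,x^\star(\alpha))$.

\paragraph{Traffic Function}
Traffic is given by
\[
T(\alpha,x)=1-\alpha-x+\gamma\alpha x .
\]
The main text of \cite{source} takes $\gamma=1$, so that $T(\alpha,x)=(1-\alpha)(1-x)$.

\begin{example}\label{ex:ties}
Let $r^f=r^g=\gamma=1$ and $c=1/4$. The coefficient of $x$ in $V$ is $3/4-\alpha$. Hence $u(\alpha)=\alpha(1-\alpha)+m\alpha$ for $\alpha<3/4$, and $u(\alpha)=1-\alpha+m\alpha$ for $\alpha\ge 3/4$. Consider three prices.
\begin{enumerate}[noitemsep, leftmargin=*]
\item \textbf{One Equilibrium.} For $m=-1/2$, the two pieces peak at $u(1/4)=1/16$ and $u(3/4)=-1/8$. The only SPE is $(1/4,3/4)$.
\item \textbf{Two Equilibria.} For $m=0$, they peak at $u(1/2)=u(3/4)=1/4$. Both $(1/2,1/2)$ and $(3/4,0)$ are SPEs.
\item \textbf{A Continuum.} For $m=1$, we have $u<1$ on $[0,3/4)$ and $u=1$ on $[3/4,1]$. Every $(\alpha,0)$ with $\alpha\in[3/4,1]$ is an SPE.
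\end{enumerate}
\end{example}

\section{Equilibrium Characterization}

The characterization uses two quantities from \cite{source}, GenAI's \emph{indifference threshold} and Firm's \emph{sharing level under forced completion}:
\[
R_G=\frac{r^g-c}{\gamma r^g},
\qquad
R_F=\frac12+\frac{m}{2\gamma r^f}.
\]
Let $G$ and $F$ be the points of $[0,1]$ nearest to $R_G$ and $R_F$, respectively. The \emph{regularity condition} of \cite{source} is $0\le R_G,R_F\le1$. It implies that $G=R_G$, $F=R_F$ and $m\le\gamma r^f\le r^f$. All three instances in Example \ref{ex:ties} are regular.

The idea of the proof is as follows. Expert data only takes users away from Firm, so the reply that hurts Firm most is completion, $x=1-\alpha$. The action $F$ is optimal against completion, which makes it Firm's maxmin action. Any $\alpha<G$ does provoke completion. If Firm moves from such an $\alpha$ to $F$, its action becomes the best one against that reply, and the reply cannot get any worse. Thus we can discard every $\alpha<G$ other than $F$ without knowing how GenAI answers $F$.

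\begin{theorem}\label{thm:main}
If $m\le r^f$, and in particular if the regularity condition holds, then
\begin{equation}\label{eq:formula}
(\alpha^{eq},x^{eq})=
\begin{cases}
(G,0) & \text{if $F\ge G$, or if $F<G$ and $U(G,0)>U(F,1-F)$,}\\
(F,1-F) & \text{if $F<G$ and $U(G,0)\le U(F,1-F)$}
\end{cases}
\end{equation}
is an SPE. It is the only SPE outside the following two situations:
\begin{enumerate}[noitemsep, label=(\roman*)]
\item If $F<G$ and $U(G,0)=U(F,1-F)$, the SPEs are exactly $(F,1-F)$ and $(G,0)$.
\item If $m=r^f$, the SPEs are exactly the pairs $(\alpha,0)$ with $\alpha\in[G,1]$.
\end{enumerate}
If $m>r^f$, the only SPE is $(1,0)$.
\end{theorem}

In both (i) and (ii), formula \eqref{eq:formula} gives the SPE with the smallest $\alpha$. So if Firm breaks ties as GenAI does, \eqref{eq:formula} is the unique SPE whenever $m\le r^f$. For regular instances, this is Theorem 2 of \cite{source}. The full proof is in Appendix \ref{app:main}.

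\section{Economic Implications}\label{sec:implications}

We now revisit two conclusions of \cite{source} in light of Theorem \ref{thm:main}. Both proofs are in Appendix \ref{app:omitted}.

\paragraph{Costly Data Sharing}
Proposition 1 of \cite{source} shows that Firm may share data even at a negative price. This conclusion does not depend on how Firm breaks ties.

\begin{proposition}\label{prop:costly}
If $c<r^g$ and $-\gamma r^f<m<0$, then Firm shares a positive amount in every SPE.
\end{proposition}

\paragraph{The Boundary Price}
A price setter needs to know where the equilibrium changes form. For $\gamma=1$, Lemma 2 of \cite{source} finds this point by solving a quadratic inequality in $m$. The identity behind our proof exhibits the payoff gap as a difference of two squares, from which the answer can be read off.

\begin{proposition}\label{prop:price}
Suppose that the instance is regular and $R_G<1$, and let
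\[
m^b=\gamma r^f\Bigl(2R_G-1-2\sqrt{(1-R_G)(1/\gamma-R_G)}\Bigr).
\]
Then the second line of \eqref{eq:formula} applies if and only if $m\le m^b$, and tie (i) occurs if and only if $m=m^b$.
\end{proposition}

For $\gamma=1$, the assumption $R_G<1$ follows from $c>0$, and we recover $m^b=r^f(4R_G-3)$. A regular instance with $\gamma=1$ therefore has several SPEs exactly when $m\in\{m^b,r^f\}$.

\section{Conclusions and Future Work}

The equilibria of the data-sharing game are determined by two comparisons. Actions below GenAI's threshold are compared with Firm's maxmin action, and the remaining actions are compared with the threshold itself. The equality cases of these comparisons give the ties.

The first comparison needs only that GenAI's reply below the threshold is the worst one for Firm. A natural next step is to ask what replaces it when GenAI makes interior purchases, as it may when the cost of expert data is strictly convex.

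\appendix

\section{Complete Equilibrium Analysis}\label{app:main}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:main}}}]
GenAI's utility is affine in $x$ with slope $\gamma r^g(R_G-\alpha)$, and its only reply to $\alpha=1$ is $0$. Hence $x^\star(\alpha)=1-\alpha$ for $\alpha<G$, and $x^\star(\alpha)=0$ for $\alpha\ge G$.

Since $T(\alpha,x)=\gamma\alpha(1-\alpha)+(1-\gamma\alpha)(1-\alpha-x)$ and $m=\gamma r^f(2R_F-1)$, Firm's utility is
\begin{equation}\label{eq:identity}
U(\alpha,x)=\underbrace{\gamma r^f\bigl(R_F^2-(\alpha-R_F)^2\bigr)}_{Q(\alpha)}
\;+\;r^f(1-\gamma\alpha)(1-\alpha-x).
\end{equation}
The last term is nonnegative at every feasible profile and vanishes when $x=1-\alpha$. The unique maximizer of $Q$ on $[0,1]$ is the point nearest to $R_F$, namely $F$. Together with $U(\alpha,0)=r^f-(r^f-m)\alpha$, this gives
\begin{align}
u(\alpha)&=Q(\alpha)<Q(F)\le u(F) && \text{for $\alpha<G$, $\alpha\ne F$,} \label{eq:below}\\
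u(\alpha)&=u(G)-(r^f-m)(\alpha-G) && \text{for $\alpha\ge G$.} \label{eq:above}
\end{align}

Let $m<r^f$. By \eqref{eq:below} and \eqref{eq:above}, every action other than $F$ and $G$ is strictly worse than one of them. If $F\ge G$, then \eqref{eq:above} applies to $F$ as well, and $G$ is the only maximizer of $u$. If $F<G$, then $u(F)=U(F,1-F)$ and $u(G)=U(G,0)$. The action with the larger value is then the only maximizer, and equality gives (i).

Let $m\ge r^f$. Then $F=1\ge G$, so by \eqref{eq:below} every $\alpha<G$ is strictly worse than $1$. By \eqref{eq:above}, the set of maximizers is $[G,1]$ if $m=r^f$, which gives (ii), and it is $\{1\}$ if $m>r^f$.
\end{proof}

\section{Omitted Proofs (Section \ref{sec:implications})}\label{app:omitted}

\subsection{Proof of Proposition \ref{prop:costly}}

\begin{proof}
The assumptions give $F>0$, $G>0$ and $m<r^f$. By Theorem \ref{thm:main}, Firm shares $F$ or $G$ in every SPE.
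\end{proof}

\subsection{Proof of Proposition \ref{prop:price}}

\begin{proof}
Here $F=R_F$ and $G=R_G$. Put $d=\sqrt{(1-R_G)(1/\gamma-R_G)}>0$. Evaluating \eqref{eq:identity} at the two candidate profiles gives
\[
U(R_F,1-R_F)-U(R_G,0)=\gamma r^f\bigl((R_G-R_F)^2-d^2\bigr).
\]
So the second line of \eqref{eq:formula} applies exactly when $R_G-R_F\ge d$, and tie (i) occurs exactly when $R_G-R_F=d$. Both claims follow because $m^b-m=2\gamma r^f(R_G-R_F-d)$.
\end{proof}

\end{document}
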